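\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\A{{\mathbf A}}
\def\U{{\mathbf U}}
\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\R{{\mathbb R}}
\def\Ex{{\mathbb E}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cV{{\mathcal V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A Sharp Threshold for Mode-by-Mode Kronecker-Structured Subspace Detection with Scattered Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor lies in a Kronecker-structured (KS) subspace exactly when each of its fibers lies in the subspace of its mode. With scattered missing entries this can fail: every observed fiber may fit while no tensor of the KS subspace fits the data. We determine when it fails. Let the $d$ factor subspaces have flat projectors, as random subspaces do, and relative dimensions $r_1\ge\dots\ge r_d$. Under independent sampling, testing the fibers becomes equivalent to testing the KS subspace at the density
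\[
p_*=\max_{1\le k<d}\frac{r_1+\dots+r_k+r_{k+1}\cdots r_d-r_1\cdots r_d}{k}.
\]
Above this threshold, the fiber residuals give the true residual energy up to a dimension-free factor, for all signals at once. Below it, we find the exact dimension of the data that pass every fiber test, at all densities away from a bounded number of transitions.
\end{abstract}

\section{Introduction}

Matched subspace detection decides whether a signal belongs to a known subspace \cite{SF}. When entries are missing, the standard test measures the distance from the observed data to the restricted subspace \cite{BRN}. Images, video and sensor recordings have several modes, and for such signals the subspace is often a Kronecker product of one small subspace per mode.

Jindal and Nokleby \cite{JN} study this model through the statistic $\|\Y_\Omega-\U^A_\Omega\Y_\Omega\U^B_\Omega\|_F^2$, which fits the columns and then the rows. If whole rows and columns are missing, the two fits commute, and the statistic is the true residual energy. They treat scattered missing entries by passing to a union of complete rows and columns. Under independent sampling, however, there is usually no complete row or column. One can still fit each row and each column on its own observed entries, but these fits no longer commute.

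We ask whether this mode-by-mode procedure still tests the KS subspace. \emph{If every observed fiber agrees with the subspace of its mode, must the data agree with a single tensor of the KS subspace?} Theorem~\ref{th:threshold} gives the sharp threshold for tensors of any fixed order, with a dimension-free comparison of residual energies above it. Theorem~\ref{th:dimension} counts exactly how many independent constraints the fiber tests impose. Both allow the factor dimensions to be proportional to the mode sizes or much smaller.

The closest earlier results concern two modes. There the question is governed by the sampling of a tangent space to the low-rank matrices, which Cand\`es and Recht \cite{CR} control with logarithmic oversampling. Over the binary field that space is the dual of a tensor code, and Pfister, Sprumont and Z\'emor \cite{PSZ} show that duals of random tensor codes achieve erasure capacity. Our main contribution is the case of three or more modes. It does not reduce to pairs: all modes together can force consistency at densities where no proper subset of them does. In any order, extendability from local checks is used in the study of product expansion \cite{KP,CRS}. That notion uses only lines contained entirely in the observed set, whereas we use every partly observed line.

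The partition formula in Theorem~\ref{th:dimension} is the one that Brakensiek, Gopi and Makam \cite{BGM} obtained for images of coordinate subspaces under a generic linear map. We show that random entry sampling attains this generic value exactly. Limit laws for random subframes \cite{HZG,Ku} describe only the bulk of the spectrum, and the conditioning bounds of \cite{Tr08} lose a logarithm, so we prove the sampling estimate that we need. Its proof borrows a change of basis from Brascamp--Lieb theory \cite{BCCT} and the free product construction \cite{VDN}.

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} gives the main results. Section~\ref{sec:analysis} evaluates the formulas, Section~\ref{sec:msd} applies them to the detector, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\textit{\textbf{Mathematical Notation:}} We write $[d]=\{1,\dots,d\}$ and $t_+=\max(t,0)$. A partition $\pi$ has $|\pi|$ blocks. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for operators, and $\|\cdot\|_\infty$ is the largest absolute entry. The $e_x$ are standard basis vectors.

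\section{Model Definition}\label{sec:model}

Fix $d\ge2$ and $0<\eps<1$. Signals belong to $\R^{m_1\times\dots\times m_d}\cong\R^M$, where $M=\prod_i m_i$. Mode $i$ has a factor $\A_i\in\R^{m_i\times n_i}$ of rank $n_i$, and $\U_i$ is the orthogonal projector onto its range. Put
\[
r_i=\frac{n_i}{m_i},\qquad r_B=\prod_{i\in B}r_i,\qquad N=\prod_i n_i=Mr_{[d]},
\]
and assume $1-\eps\ge r_1\ge\dots\ge r_d>0$.

A mode-$i$ fiber is obtained by fixing all indices except the $i$th. Let $P_i$ apply $\U_i$ to every such fiber, and let $P_B=\prod_{i\in B}P_i$. The range $\cV_B$ of $P_B$ has dimension $Mr_B$. The KS subspace is $\cD=\cV_{[d]}=\bigcap_i\cV_i$.

We use a strengthening of coherence that also controls the off-diagonal entries of the projectors. Throughout, the factors are \emph{flat}, meaning that
\begin{equation}\label{eq:flat}
\|r_i^{-1}\U_i-I\|_\infty\le\rho:=\exp\big(-(\log\log M)^4\big),\qquad i\in[d].
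\end{equation}
If $n_i\ge\rho^{-3}$ and $M$ is large, this holds when the rows of $\A_i$ form an equiangular tight frame, and it holds with probability $1-o(1)$ for the Gaussian factors used in \cite{JN} (Appendix~\ref{app:flat}). In particular, $n_i\ge M^{a}$ for any fixed $a>0$ is enough. Like coherence \cite[Lemma 1]{JN}, flatness passes to Kronecker products.

\begin{lemma}\label{lm:flat}
For nonempty $B\subseteq[d]$ we have $\|P_B-r_BI\|_\infty\le2^d\rho\,r_B$. Also $n_i\ge\eps\rho^{-2}$ for every $i$.
\end{lemma}

\subsection{Missing Signals}

Each entry is observed independently with probability $p\in(0,1]$. The observed set is $\Omega$, and a subscript $\Omega$ denotes the restriction of a tensor or subspace. The true residual energy and the mode residuals are
\[
\cE(\Y)=\min_{\X\in\cD}\|(\Y-\X)_\Omega\|^2,\qquad
\cE_i(\Y)=\min_{\X\in\cV_i}\|(\Y-\X)_\Omega\|^2 .
\]
The first is a least squares problem with $N$ unknowns. The second splits into one problem with $n_i$ unknowns per fiber. The data that pass every fiber test form the space
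\[
\cL_\Omega=\bigcap_{i=1}^d(\cV_i)_\Omega\ \supseteq\ \cD_\Omega .
\]
Our results involve two quantities, defined by partitions $\pi$ of $[d]$:
\begin{equation}\label{eq:defs}
p_*=\max_{|\pi|\ge2}\frac{\sum_{B\in\pi}r_B-r_{[d]}}{|\pi|-1},\qquad
h(t)=\min_\pi\sum_{B\in\pi}(t-r_B)_+\quad(t>0).
\end{equation}
Splitting off mode $1$ shows that $p_*\ge r_1$. Section~\ref{sec:analysis} gives closed forms for both quantities.

Constants $c,C>0$ depend only on $d$ and $\eps$ and may change from line to line. We take $M$ sufficiently large in terms of these parameters. \emph{With high probability} means with probability at least $1-CM^{-3}$ over $\Omega$. By Lemma~\ref{lm:flat}, $N/\log M\to\infty$. Hence, whenever $p\ge r_{[d]}/2$, the ratio $|\Omega|/(Mp)$ lies in any fixed neighborhood of $1$ with high probability.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:threshold}
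The following statements hold with high probability.

(a) If $p\ge(1+\eps)p_*$, then $\cL_\Omega=\cD_\Omega$, and every tensor $\Y$ satisfies
\[
\max_i\cE_i(\Y)\le\cE(\Y)\le C\sum_{i=1}^d\cE_i(\Y).
\]

(b) If $(1+\eps)r_{[d]}\le p\le p_*/(1+\eps)$, then $\dim\cL_\Omega\ge(1+\eps/2)N$. In particular, some $\Y$ has $\cE_1(\Y)=\dots=\cE_d(\Y)=0<\cE(\Y)$.
\end{theorem}

The proof uses two lemmas, one about a single subspace and one about agreement between modes.

\begin{lemma}\label{lm:single}
Let $B\subseteq[d]$ be nonempty. With high probability:

(i) if $r_B\le p$, then $\|\X_\Omega\|^2\le Cp\|\X\|^2$ for all $\X\in\cV_B$;

(ii) if $r_B\le p/(1+\eps)$, then restriction to $\Omega$ is injective on $\cV_B$;

(iii) if $r_B\ge(1+\eps)p$, then $(\cV_B)_\Omega=\R^\Omega$.
\end{lemma}

Part (iii) explains the lower limit in Theorem~\ref{th:threshold}(b). For $p\le r_{[d]}/(1+\eps)$, all data are consistent with $\cD$, so there is nothing to test.

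\begin{lemma}\label{lm:agree}
Let $J\subseteq[d]$ with $|J|\ge2$. Suppose that every partition $\pi$ of $J$ satisfies
\[
\sum_{B\in\pi}r_B-r_J\le\frac{p}{1+\eps}\,(|\pi|-1).
\]
Then, with high probability, all choices of $\X_i\in\cV_i$, $i\in J$, satisfy
\[
\sum_{i,j\in J}\|(\X_i-\X_j)_\Omega\|^2\ge cp\sum_{i,j\in J}\|\X_i-\X_j\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(a) The first inequality follows from $\cD\subseteq\cV_i$. For the second, let $\X_i\in\cV_i$ attain $\cE_i=\cE_i(\Y)$. Then $\|(\X_i-\X_j)_\Omega\|^2\le2\cE_i+2\cE_j$. Put $\X=P_{[d]}\X_1\in\cD$. The $P_i$ commute, so $I-P_{[d]}\preceq\sum_i(I-P_i)$. By Lemma~\ref{lm:agree},
\[
\|\X_1-\X\|^2\le\sum_i\|(I-P_i)\X_1\|^2\le\sum_i\|\X_1-\X_i\|^2\le\frac Cp\sum_i\cE_i .
\]
Since $\X_1-\X\in\cV_1$, Lemma~\ref{lm:single}(i) gives
$\cE\le2\cE_1+2\|(\X_1-\X)_\Omega\|^2\le C\sum_i\cE_i$.

(b) Put $\eta=\eps/(8d)$. Thin $\Omega$ to density $\min\{p,r_B/(1+\eta)\}$ and apply Lemma~\ref{lm:single}(iii) with $\eta$ in place of $\eps$. With high probability, for all nonempty $B$,
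\begin{equation}\label{eq:rank}
\dim(\cV_B)_\Omega\ge(1-2\eta)M\min\{p,r_B\}.
\end{equation}
Suppose first that $r_1\ge(1+\eta)p$. Then $(\cV_1)_\Omega=\R^\Omega$, so $\cL_\Omega$ contains $(\cV_{\{2,\dots,d\}})_\Omega$. Both $p$ and $r_2\cdots r_d$ are at least $(1+\eps)r_{[d]}$. Thus $\dim\cL_\Omega\ge(1-2\eta)(1+\eps)N\ge(1+\eps/2)N$.

Otherwise \eqref{eq:rank} gives $\dim(\cV_B)_\Omega\ge M(r_B-3\eta p)$. Let $\pi$ attain $p_*$. Since $\cL_\Omega\supseteq\bigcap_{B\in\pi}(\cV_B)_\Omega$ and $|\Omega|\le(1+\eta)Mp$,
\begin{align*}
\dim\cL_\Omega&\ge\sum_{B\in\pi}\dim(\cV_B)_\Omega-(|\pi|-1)|\Omega|\\
&\ge N+M\big[(|\pi|-1)(p_*-p)-4d\eta p\big]\ge N+\eps Mp/2 .
\end{align*}
Finally, $Mp\ge N\ge\dim\cD_\Omega$.
\end{proof}

We next determine the dimension of $\cL_\Omega$ exactly. Call a density \emph{critical} if it is one of the $r_i$ or a corner of the piecewise linear function $h$. The number of critical densities is bounded in terms of $d$.

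\begin{theorem}\label{th:dimension}
Let $p\ge r_{[d]}$, and suppose that $[p/(1+\eps),(1+\eps)p]$ contains no critical density. Then, with high probability,
\begin{equation}\label{eq:dimension}
\dim\cL_\Omega=|\Omega|-\min_\pi\sum_{B\in\pi}\big(|\Omega|-\dim\cV_B\big)_+ ,
\end{equation}
where $\pi$ ranges over the partitions of $[d]$. Equivalently, the fiber tests impose exactly $Mh(|\Omega|/M)$ independent constraints.
\end{theorem}

The modes within a block of the optimal partition are forced to agree everywhere. The next lemma shows that the constraints between different blocks have no redundancy.

\begin{lemma}\label{lm:onto}
Let $\pi=\{B_1,\dots,B_s\}$ partition a subset of $[d]$, with $s\ge2$ and all $r_{B_j}\le p$. Suppose that every coarsening $\pi'$ of $\pi$ satisfies
\[
\sum_{B\in\pi}r_B-\sum_{B\in\pi'}r_B\ge(1+\eps)p\,(|\pi|-|\pi'|).
\]
Then, with high probability, the map $(\X_j)_{j=1}^s\mapsto((\X_j-\X_1)_\Omega)_{j=2}^s$ takes $\prod_j\cV_{B_j}$ onto $(\R^\Omega)^{s-1}$.
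\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dimension}]
Let $\mathcal I$ be the interval in the statement. With high probability $|\Omega|/M\in\mathcal I$. Put $J=\{i:r_i<p\}$. By Lemma~\ref{lm:single}(iii), the modes outside $J$ impose no constraint. This settles the case $J=\emptyset$.

For $t\in\mathcal I$, moving a mode outside $J$ into a block of its own cannot increase the sum defining $h(t)$. Hence on $\mathcal I$ the function $h(t)$ is the minimum of $\sum_{B\in\pi}(t-r_B)$ over partitions of $J$. Since $h$ is affine on $\mathcal I$, a partition $\pi$ that is optimal at $p$ is optimal throughout $\mathcal I$.

Compare $\pi$ with its refinements at $t=p/(1+\eps)$. This gives the hypothesis of Lemma~\ref{lm:agree} for each block $B$ of size at least two. Therefore $\bigcap_{i\in B}(\cV_i)_\Omega=(\cV_B)_\Omega$ for every block, and $\cL_\Omega=\bigcap_{B\in\pi}(\cV_B)_\Omega$. Restriction is injective on each $\cV_B$ by Lemma~\ref{lm:single}(ii). If $|\pi|=1$, we are done.

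Otherwise $\cL_\Omega$ is isomorphic to the kernel of the map in Lemma~\ref{lm:onto}. Comparing $\pi$ with its coarsenings at $t=(1+\eps)p$ gives the hypothesis of that lemma. Thus
\[
\dim\cL_\Omega=\sum_{B\in\pi}Mr_B-(|\pi|-1)|\Omega|=|\Omega|-Mh(|\Omega|/M).\qedhere
\]
\end{proof}

\section{Analysis and Examples}\label{sec:analysis}

\emph{Closed forms.} Among partitions with $k+1$ blocks, $\sum_Br_B$ is largest for $\{1\},\dots,\{k\},\{k+1,\dots,d\}$. Indeed, let $B$ contain $1$ and let $B'$ be another block. Replace them by $\{1\}$ and $(B\cup B')\setminus\{1\}$. The product of the two rates is unchanged and the larger rate does not decrease, so neither does their sum. Now repeat on the remaining modes. This proves the formula for $p_*$ in the abstract. After splitting off the modes with $r_i\ge t$, it also gives
\[
h(t)=\min_{0\le k<d}\Big[\sum_{i\le k}(t-r_i)_++(t-r_{k+1}\cdots r_d)_+\Big].
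\]

\emph{Matrices.} For $d=2$ we get $Mp_*=n_1m_2+n_2m_1-n_1n_2$. This is the size of the union pattern of \cite{JN} with $n_1$ rows and $n_2$ columns.

\emph{Equal rates.} If all $r_i=r$, then $k(r-t)+r^{d-k}$ is convex in $k$, so only the finest and coarsest partitions matter. Thus
\[
p_*=\frac{dr-r^d}{d-1}.
\]
This decreases strictly with $d$. For $r=1/2$ it equals $3/4$ for two modes and $11/16$ for three. At densities between these values, any two modes of a third-order tensor accept data outside their joint subspace, by counting dimensions, yet the three modes together accept only $\cD_\Omega$.

\emph{Unequal rates.} For rates $(0.6,0.3,0.3)$ and $t=|\Omega|/M$, Theorem~\ref{th:dimension} gives five phases:
\[
\begin{array}{c|ccccc}
t&(0.054,0.3)&(0.3,0.51)&(0.51,0.6)&(0.6,0.636)&(0.636,1]\\\hline
\dim\cL_\Omega/M&t&0.6-t&0.09&0.69-t&0.054
\end{array}
\]
A count of all equations gives the wrong answer here. At $t=0.62$ the fibers supply $0.66M$ equations and $\cD_\Omega$ has codimension $0.566M$, but only $0.55M$ of the equations are independent.

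\emph{Slices.} One may test slices instead of fibers, using a family of sets of modes that covers $[d]$. The proofs of Theorems~\ref{th:threshold}(a) and~\ref{th:dimension} use only that the test projectors commute and that their products obey Lemma~\ref{lm:flat}. They therefore apply with partitions of the family in \eqref{eq:defs}, where $r_B$ is now the product of the rates of all modes covered by $B$.

\emph{Coherence alone is not enough.} Let $d=2$, and let both factors span the vectors that are constant on consecutive disjoint pairs of coordinates. Their coherence is $1$. For every fixed $0<p<1$, with probability tending to one, some $2\times2$ cell is observed only on its diagonal. Unequal values on that diagonal, with zeros elsewhere, pass all fiber tests but are not in $\cD_\Omega$.

\section{Matched Subspace Detection}\label{sec:msd}

Consider $\mathcal H_0:\Y\in\cD$ against $\mathcal H_1:\Y\notin\cD$. Let $Q_i$, $Q_\cD$ and $Q_\cL$ be the orthogonal projectors of $\R^\Omega$ onto $(\cV_i)_\Omega$, $\cD_\Omega$ and $\cL_\Omega$. One sweep of fiber fits is $\Psi=Q_d\cdots Q_1$. The statistic $\|\Y_\Omega-\Psi\Y_\Omega\|^2$ is that of \cite{JN} when $d=2$ and whole rows and columns are missing.

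\begin{corollary}
If $p\ge(1+\eps)p_*$, then with high probability, for all $\Y$ and all $k\ge1$,
\[
c\,\cE(\Y)\le\|\Y_\Omega-\Psi\Y_\Omega\|^2\le4\,\cE(\Y),\qquad
\|\Psi^k-Q_\cD\|\le(1-c)^k .
\]
\end{corollary}

\begin{proof}
The operator $\Psi$ fixes $\cD_\Omega$ and preserves its orthogonal complement. Take $y_0\perp\cD_\Omega$ and put $y_i=Q_iy_{i-1}$. Then
\[
\cE_i(y_0)\le\|y_0-y_i\|^2\le d\sum_{j=1}^d\|y_{j-1}-y_j\|^2=d\big(\|y_0\|^2-\|y_d\|^2\big).
\]
Since $\cE(y_0)=\|y_0\|^2$, Theorem~\ref{th:threshold}(a) gives $\|\Psi y_0\|\le(1-c)\|y_0\|$. Both claims follow.
\end{proof}

Above the threshold, one sweep therefore rejects all data that are inconsistent with $\cD$. A further $O(\log(1/\delta))$ sweeps give $\cE(\Y)$ to relative error $\delta$.

Now let $\Y=\X+\mathbf Z$, where $\X\in\cD$ and $\mathbf Z$ has independent standard Gaussian entries. At every density, $\Psi^k\to Q_\cL$ \cite{Ha}. Conditionally on an $\Omega$ satisfying \eqref{eq:dimension}, the limiting statistic $\|\Y_\Omega-Q_\cL\Y_\Omega\|^2$ is thus $\chi^2$ with $Mh(|\Omega|/M)$ degrees of freedom. This calibrates its false alarm probability. The limiting fit has risk
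\[
\Ex\|Q_\cL\Y_\Omega-\X_\Omega\|^2=\dim\cL_\Omega .
\]
So the threshold also matters for a fixed signal. The sweeps attain the least squares risk $N$ in case (a) of Theorem~\ref{th:threshold}, and exceed it in case (b).

\section{Conclusion}\label{sec:conclusion}

For flat factors and random missing entries, partitions of the modes determine both the density at which fiber tests become a full KS test and the number of constraints they miss before that. We have not determined the width of the critical windows or the best dependence of the constants on $d$ and $\eps$. Factors of bounded dimension lie outside assumption \eqref{eq:flat}.

\appendices

\section{Concentration Inequalities}

\begin{theorem}[Matrix Chernoff \cite{Tr12}]\label{th:chernoff}
Let $G$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\Ex G$. Then
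\[
\mathbb P[\lambda_{\min}(G)\le\mu_-/2]\le De^{-\mu_-/(8R)},\qquad
\mathbb P[\|G\|\ge t]\le De^{-t/R}\quad(t\ge e^2\mu_+).
\]
\end{theorem}

\begin{theorem}[Moment Efron--Stein \cite{BBLM}]\label{th:es}
Let $f$ be a function of finitely many independent variables. Let $f^{(z)}$ result from resampling variable $z$, and let $\Ex'$ average over the new value. For an absolute constant $C$ and all $t\ge2$,
\[
\|f-\Ex f\|_{L^t}\le C\sqrt t\,\Big\|\Big(\sum_z\Ex'(f-f^{(z)})^2\Big)^{1/2}\Big\|_{L^t}.
\]
\end{theorem}

\section{KS Flatness}\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lm:flat}]
The matrix $P_B/r_B$ is a Kronecker product of $d$ matrices, each entrywise within $\rho$ of the identity. It is therefore entrywise within $(1+\rho)^d-1\le2^d\rho$ of the identity. For the second claim, $n_i(1-r_i)=\|\U_i-r_iI\|_F^2\le m_i^2r_i^2\rho^2=n_i^2\rho^2$.
\end{proof}

For an equiangular tight frame, the left side of \eqref{eq:flat} is the Welch bound, which is at most $n_i^{-1/2}$. For a Gaussian factor and a fixed unit vector $v$, the Johnson--Lindenstrauss estimate gives $\mathbb P[\,|\|\U_iv\|^2/r_i-1|>t\,]\le2e^{-cn_it^2}$ for $0<t<1$. Apply it to all $e_x$ and $(e_x\pm e_y)/\sqrt2$. With probability $1-o(1)$, the left side of \eqref{eq:flat} is then at most $C\sqrt{\log M/n_i}$.

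\section{Reduction to Vector-Valued Sampling}

Let $E$ be a finite-dimensional Euclidean space with a finite family of subspaces $E_S$. Let $H_S$ be orthogonal projectors on $\R^M$ with mutually orthogonal ranges, and put $w_S=\tr H_S/M$. We regard
\[
W=\bigoplus_SE_S\otimes\ran H_S
\]
as a space of signals with $M$ entries, each entry lying in $E$.

\begin{proposition}\label{pr:sampling}
Suppose that $w_S\le bp$ and $\|H_S-w_SI\|_\infty\le b\rho p$ for all $S$. The following statements hold with high probability, with constants depending only on $E$, $(E_S)$, $b$ and $\eps$.

(i) $\|v_\Omega\|^2\le Cp\|v\|^2$ for all $v\in W$.

(ii) If $\sum_Sw_S\dim(E_S\cap F)\le\frac p{1+\eps}\dim F$ for every subspace $F\subseteq E$, then $\|v_\Omega\|^2\ge cp\|v\|^2$ for all $v\in W$.

(iii) If $\sum_Sw_S[\dim E_S-\dim(E_S\cap F)]\ge(1+\eps)p\,[\dim E-\dim F]$ for every subspace $F\subseteq E$, then $W_\Omega=E\otimes\R^\Omega$.
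\end{proposition}

We prove this in Appendix~\ref{app:sampling}. For the subspaces that describe agreement, a standard matroid argument reduces its hypotheses to partitions.

\begin{lemma}\label{lm:partition}
Let $E=\R^s/\R\mathbf1$, and for $S\subseteq[s]$ let $E_S$ be the image of the coordinate subspace $\R^S$. For every subspace $F\subseteq E$ there is a partition $\pi$ of $[s]$ with $|\pi|=\dim F+1$ such that, for all $S$,
\[
\dim(E_S\cap F)\le\#\{B\in\pi:B\subseteq S\}-1_{\{S=[s]\}} .
\]
For $F=E$, equality holds with the partition into singletons.
\end{lemma}

\begin{proof}
Let $\widetilde F\subseteq\R^s$ be the preimage of $F$, of dimension $k=\dim F+1$. Its coordinate functionals $\phi_1,\dots,\phi_s$ are nonzero because $\mathbf1\in\widetilde F$. Choose a basis $\psi_1,\dots,\psi_k$ from among them. Put $i$ in block $B_j$ if $j$ is the least index with $\phi_i\in\operatorname{span}(\psi_1,\dots,\psi_j)$. The $k$ blocks are nonempty, and functionals taken from distinct blocks are independent.

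For $S\ne[s]$,
\[
\dim(E_S\cap F)=\dim(\R^S\cap\widetilde F)=k-\operatorname{rank}\{\phi_i:i\notin S\}.
\]
The rank is at least the number of blocks not contained in $S$, which proves the inequality. For $S=[s]$ both sides equal $k-1$. The case $F=E$ is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:single}]
Use Proposition~\ref{pr:sampling} with a single index, $E=E_S=\R$ and $H_S=P_B$. For (iii), apply it at density $r_B/(1+\eps)$ and couple $\Omega$ inside that sample. Surjectivity passes to subsets.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lm:agree} and~\ref{lm:onto}]
Let $B_1,\dots,B_s$ be the singletons of $J$ in Lemma~\ref{lm:agree}, or the given blocks in Lemma~\ref{lm:onto}. In both cases $r_{B_j}\le p$; in the first case this follows from the partition that splits off $B_j$. For nonempty $S\subseteq[s]$ put
\[
H_S=\prod_{j\in S}P_{B_j}\prod_{j\notin S}(I-P_{B_j}).
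\]
Then $w_S\le p$. Expanding the product and using Lemma~\ref{lm:flat} gives $\|H_S-w_SI\|_\infty\le4^d\rho p$.

Take $E$ and $E_S$ as in Lemma~\ref{lm:partition}, with the quotient norm. Since $\prod_j\cV_{B_j}=\bigoplus_S\R^S\otimes\ran H_S$, the space $W$ consists of the tuples $(\X_j)$, each entry taken modulo $\mathbf1$. The squared norm of such an element is $\frac1{2s}\sum_{i,j}\|\X_i-\X_j\|^2$.

For nonempty $S_0\subseteq[s]$, the sum $\sum_{S\supseteq S_0}w_S$ equals $r_B$ with $B=\bigcup_{j\in S_0}B_j$. Write $J=\bigcup_jB_j$. For each $F$, Lemma~\ref{lm:partition} therefore supplies a coarsening $\pi'$ of $\{B_1,\dots,B_s\}$ such that
\[
|\pi'|=\dim F+1,\qquad\sum_Sw_S\dim(E_S\cap F)\le\sum_{B\in\pi'}r_B-r_J ,
\]
with equality when $F=E$. The hypotheses of the two lemmas now imply those of Proposition~\ref{pr:sampling}(ii) and (iii), respectively.
\end{proof}

\section{Proof of the Sampling Estimate}\label{app:sampling}

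We first change basis in $E$. We then show that the directions poorly seen by the sample have little weight at every coordinate. A small independent change of the sample removes these directions.

\subsection{Change of basis}

The following lemma is a one-sided form of Brascamp--Lieb scaling \cite{BCCT}.

\begin{lemma}\label{lm:scale}
Assume the hypothesis of (ii) or (iii). There is an operator $L$ on $E$, with $cI\preceq L\preceq CI$, such that the orthogonal projectors $R_S$ onto $L^{1/2}E_S$ satisfy
\[
g:=\sum_Sw_SR_S\preceq\frac p{1+\eps/2}I\ \text{ in case (ii)},\qquad
g\succeq(1+\eps/2)pI\ \text{ in case (iii)}.
\]
\end{lemma}

\begin{proof}
Let $p'$ be the scalar in the desired bound, and put $c_S=w_S/p'\le2b$. We maximize
\[
f(L)=\log\det L-\sum_Sc_S\log\det(L|_{E_S}),
\]
where $L|_{E_S}$ is the compression to $E_S$. The domain is $0\prec L\preceq I$ in case (ii) and $L\succeq I$ in case (iii). Note that $f(I)=0$.

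Take any sequence in the domain, allowing the weights to vary subject to the hypotheses. Write the eigenvalues as $\exp(-a_j)$, with $a_1\ge\dots\ge a_D$ and $D=\dim E$. Pass to a subsequence along which the orthonormal eigenbases converge. Let $F_j$ be the span of the first $j$ limit vectors, and let $I_S$ be the set of $j$ at which $\dim(E_S\cap F_j)$ increases.

The space $E_S$ has a basis with one vector in $F_j\setminus F_{j-1}$ for each $j\in I_S$. Its minor on $I_S$ in the limit basis is triangular and nonzero. By Cauchy--Binet, $\log\det(L|_{E_S})\ge-\sum_{j\in I_S}a_j-O(1)$ along a tail of the subsequence. Hence
\[
f(L)\le\sum_{j=1}^Da_j(\gamma_j-\gamma_{j-1})+O(1),\qquad
\gamma_j=\sum_Sc_S\dim(E_S\cap F_j)-j .
\]
In case (ii), $a_D\ge0$ and $\gamma_j\le-\eps j/4$. In case (iii), $a_1\le0$ and $\gamma_D-\gamma_j\ge\eps(D-j)/4$. In both cases, summation by parts gives $f(L)\le-\frac\eps4\sum_j|a_j|+O(1)$. So the part of the domain where $f\ge0$ lies in a compact set of positive definite operators, independent of the weights. A maximizer exists in this set.

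The derivative of $f$ in the direction $L^{1/2}\Delta L^{1/2}$ is $\tr[(I-g/p')\Delta]$. Every $\Delta\preceq0$ is feasible in case (ii), and every $\Delta\succeq0$ in case (iii). At a maximizer these derivatives are nonpositive, which proves the claim.
\end{proof}

The map $L^{1/2}\otimes I$ commutes with restriction and has bounded condition number. In (ii) and (iii) we may therefore assume $L=I$. The orthogonal projector onto $W$ is then $P=\sum_SR_S\otimes H_S$.

\subsection{Entries of short products}

Let $\ell=\log M$, and let $q\in[p/2,2p]$ with $q<1$. Let $\Pi$ be diagonal with independent Bernoulli$(q)$ entries $\xi_z$. Put
\[
T=\Pi-qI,\qquad K_S=(H_S-w_SI)/q .
\]
A \emph{word of length $k\ge1$} is a product $K_{S_1}TK_{S_2}\cdots TK_{S_k}$. Let $\delta_k$ be the largest absolute entry of any word of length at most $k$, so that $\delta_1\le C\rho$.

We have $\|H_Se_z\|^2\le Cq$. For a sufficiently large constant $C_1$, put
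\[
\Gamma=C_1\big(1+\max_S\|H_S\Pi H_S\|/q\big).
\]
Integrating the upper tail in Theorem~\ref{th:chernoff} gives $\|\Gamma\|_{L^t}\le Ct$ for $t\ge\ell$.

\begin{lemma}\label{lm:words}
Fix $C_0$. For large $M$ and $k\le C_0\log\ell$, we have $\delta_k\le\sqrt\rho$ with probability at least $1-e^{-\ell^2}$.
\end{lemma}

\begin{proof}
Put $\Sigma=(\Pi+qI)^{1/2}$. Then $T=\Sigma\Theta\Sigma$ for a diagonal contraction $\Theta$, and $\|\Sigma H_S\|^2\le q\Gamma/C_1$. Each of $\|\Sigma K_S\Sigma\|$, $\|\Sigma K_Se_y\|$ and $\|K_S\|_\infty$ is thus at most $\Gamma$. Consequently every word $X$ of length $k$ satisfies
\begin{equation}\label{eq:crude}
\|\Sigma Xe_y\|\le\Gamma^k,\qquad\|X\|_\infty\le\Gamma^k .
\end{equation}

Let $k\ge2$, and let $D_zX$ be the change in $X$ when $\xi_z$ is flipped. The flip adds $\pm e_ze_z^\top$ to $T$. Hence $D_zX(x,y)$ is a sum of fewer than $2^k$ terms
\[
\pm X_0(x,z)X_1(z,z)\cdots X_{j-1}(z,z)X_j(z,y),
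\]
one for each splitting $X=X_0TX_1\cdots TX_j$ into at least two words. Bound the first factor by $\delta_{k-1}$ and use \eqref{eq:crude} for the others. This gives
\begin{equation}\label{eq:gradient}
\Big(\sum_z(\xi_z+q)\max_x|D_zX(x,y)|^2\Big)^{1/2}\le(2\Gamma)^k\delta_{k-1}.
\end{equation}
Resampling flips $\xi_z$ with probability at most $\xi_z+q$. By Theorem~\ref{th:es},
\[
\|X(x,y)-\Ex X(x,y)\|_{L^t}\le C\sqrt t\,\|(2\Gamma)^k\delta_{k-1}\|_{L^t}.
\]

For the mean, write $X=K_STX'$ and use the identity $\Ex[(\xi_z-q)f]=q\,\Ex[(1-\xi_z)D_zf]$. If $k=2$, the mean is zero. Otherwise, Cauchy--Schwarz, \eqref{eq:crude}, and \eqref{eq:gradient} for $X'$ give
\[
|\Ex X(x,y)|\le\Ex\sum_zq\,|K_S(x,z)|\,|D_zX'(z,y)|\le\Ex[(2\Gamma)^k\delta_{k-1}].
\]

The maximum defining $\delta_k$ has at most $M^3$ terms, which costs a factor at most $e^3$ in $L^t$ when $t\ge\ell$. H\"older's inequality now yields
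\[
\|\delta_k\|_{L^t}\le(Ctk)^{k+1}\|\delta_{k-1}\|_{L^{2t}} .
\]
Iterate from $t=\ell^2$. All moment orders stay below $2^k\ell^2=\ell^{O(1)}$, so $\|\delta_k\|_{L^{\ell^2}}\le\rho\exp(O(\log^3\ell))$. Since $\rho=\exp(-\log^4\ell)$, Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lm:expand}
A product of at most $k$ factors, alternating between matrices $H_S/q$ and $\Pi$, can be written as
\[
\alpha I+\beta T+\sum_i\gamma_i\,T^{a_i}X_iT^{b_i},\qquad|\alpha|+|\beta|+\sum_i|\gamma_i|\le C^k .
\]
Here the $X_i$ are words of length at most $k$, $a_i,b_i\in\{0,1\}$, and the coefficients are deterministic. The identity uses only $\Pi^2=\Pi$ and $H_SH_{S'}=1_{\{S=S'\}}H_S$.
\end{lemma}

\begin{proof}
Call $I$ and the $K_S$ letters of the first kind, and $qI$ and $T$ letters of the second kind. Substitute $H_S/q=K_S+(w_S/q)I$ and $\Pi=T+qI$. This produces strings that alternate between the two kinds, with total absolute coefficient at most $C^k$. We have
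\begin{align*}
T^2&=(1-2q)T+(1-q)\,qI,\\
qK_SK_{S'}&=1_{\{S=S'\}}\big(K_S+(w_S/q)I\big)-w_SK_{S'}-w_{S'}K_S-(w_Sw_{S'}/q)I .
\end{align*}
So an interior scalar letter and its two neighbors can be replaced by a bounded combination of single letters of the neighbors' kind. This preserves alternation and shortens the string. After at most $k$ replacements, scalar letters occur only at the ends. Absorbing them into the coefficients gives the stated form.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Proposition~\ref{pr:sampling}(i)]
We may assume $p\le1/2$. Take $q=p$, fix $S$, and put
\[
a_z=H_Se_z/\sqrt q,\qquad G=H_S\Pi H_S/q=\sum_z\xi_za_za_z^\top .
\]
It suffices to show $\|G\|\le C$. Let $t=\lceil\ell\rceil$ and $k=\lceil2\log\ell\rceil$. For a given $z$, write $\mu_j=a_z^\top G^ja_z$ and $\mu'_t=a_z^\top(G+a_za_z^\top)^ta_z$.

On the event $\delta_{2k+1}\le1$, Lemma~\ref{lm:expand} gives a constant $\Lambda\ge1$ with $\mu_j\le\Lambda^{j+1}$ for $0\le j\le k$. We claim that on this event
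\begin{equation}\label{eq:rankone}
\mu'_t\le24\Lambda\big(\mu_t+(8\Lambda)^t\big).
\end{equation}
The $\mu_j$ are the moments of a measure on $[0,\infty)$ of mass at most $\Lambda$. Its mass above $2\Lambda$ is at most $\Lambda2^{-k}\le1/(t+1)$. Put $\beta=\max\{8\Lambda,((t+1)\mu_t)^{1/t}\}$. H\"older's inequality on the upper part gives, for $0\le j\le t$,
\[
u_j:=\mu_j\beta^{-j-1}\le\frac1\beta\Big(\Lambda4^{-j}+\frac1{t+1}\Big).
\]
Thus $\sum_{j\le t}u_j\le1/2$ and $u_j\le2\Lambda/(\beta(j+1))$.

Expanding the power expresses $\mu'_t\beta^{-t-1}$ as the sum of $u_{j_1}\cdots u_{j_n}$ over all sequences with $\sum_i(j_i+1)=t+1$. In each sequence some $j_i+1\ge(t+1)/n$. Therefore
\[
\mu'_t\beta^{-t-1}\le\sum_{n\ge1}n\,\frac{2\Lambda n}{\beta(t+1)}\,2^{1-n}=\frac{24\Lambda}{\beta(t+1)},
\]
which proves \eqref{eq:rankone}.

Off that event we use $\mu'_t\le(2\Gamma)^{t+1}$. By Lemma~\ref{lm:words} and Cauchy--Schwarz, this contributes at most $e^{-\ell^2/2}(Ct)^{t+1}\le1$ to $\Ex\mu'_t$. Flipping $\xi_z$ and using $q\sum_z\mu_t(z)=\tr G^t$, we obtain
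\[
\Ex\tr G^{t+1}=\sum_z\Ex[\xi_z\mu_t(z)]=\frac q{1-q}\sum_z\Ex[(1-\xi_z)\mu'_t(z)]
\le48\Lambda\,\Ex\tr G^t+MC^t .
\]
Since $48\Lambda x^t\le x^{t+1}/2+(96\Lambda)^{t+1}$ for $x\ge0$, it follows that $\Ex\tr G^{t+1}\le MC^{t+1}$. Markov's inequality gives the result.
\end{proof}

\subsection{The lower bound and surjectivity}

\begin{proof}[Proof of Proposition~\ref{pr:sampling}(ii) and (iii)]
We start from a sample $\Omega_0$ of a slightly different density $q$. Its projector is $\Pi$, also written for $I_E\otimes\Pi$. The two cases use the following parameters:
\[
\begin{array}{c|cccc}
&q&q'&(\mathsf A,\mathsf B)&\sigma\\\hline
\text{(ii)}&p/(1+\eps/4)&(1-\eps/6)q&(P,\Pi)&q\\
\text{(iii)}&(1+\eps/4)p&(1+\eps/5)q&(\Pi,P)&1
\end{array}
\]
By Lemma~\ref{lm:scale}, $g\preceq q'I$ in case (ii) and $q'I\preceq g\preceq I$ in case (iii). In both cases $q<1$ and $|\sqrt q-\sqrt{q'}|\ge\eps\sqrt q/12$. Put $G=\mathsf{ABA}/q$.

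\emph{Step 1: a gap in the free model.} Take the reduced free product \cite{VDN} of two algebras. The first is generated by $I$ and the $H_S$, with the normalized trace. The second is generated by $I$ and a projector of trace $q$. Denote the corresponding operators by hats and the trace by $\tau$. Alternating products of centered elements of the two algebras have trace zero.

On $L^2(\tau)$, let $\mathsf J$ project onto the closed span of those alternating centered products that begin in the first algebra, and let $\mathsf J^\perp=I-\mathsf J$. Left multiplication by $\hat T$ maps $\ran\mathsf J$ into $\ran\mathsf J^\perp$. Left multiplication by $\hat K_S$ maps $\ran\mathsf J^\perp$ into $\ran\mathsf J$. After tensoring with $E$, this gives
\begin{equation}\label{eq:compress}
\mathsf J\hat\Pi\mathsf J=q\mathsf J,\qquad\mathsf J^\perp\hat P\mathsf J^\perp=g\otimes\mathsf J^\perp .
\end{equation}
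In particular, $\|\hat\Pi\hat P\|\le\|\hat\Pi\mathsf J\|+\|\mathsf J^\perp\hat P\|\le C\sqrt q$.

Let $v\in\ran\hat{\mathsf A}$ be a unit vector. In case (ii), \eqref{eq:compress} shows that the angle between $v$ and $\mathsf Jv$ is at most $\arcsin\sqrt{q'}$, while the angle from $\mathsf Jv$ to $\ker\hat\Pi$ is $\arcsin\sqrt q$. In case (iii), the angle between $v$ and $\mathsf J^\perp v$ is at most $\arcsin\sqrt q$, while the angle from $\mathsf J^\perp v$ to $\ker\hat P$ is at least $\arcsin\sqrt{q'}$. By the triangle inequality, in both cases the angle from $v$ to $\ker\hat{\mathsf B}$ is at least $\eps\sqrt q/12$. Hence, with $2\lambda=(\eps/24)^2$ and a constant $\Lambda\ge2$,
\begin{equation}\label{eq:gap}
2\lambda\hat{\mathsf A}\preceq\hat G\preceq\Lambda\hat{\mathsf A}.
\end{equation}

\emph{Step 2: the poorly seen directions are spread out.} Let $P_{\rm bad}$ project onto the span of the eigenvectors of $G$ in $\ran\mathsf A$ with eigenvalue at most $\lambda$. We show that with high probability its diagonal blocks, which are operators on $E$, satisfy
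\begin{equation}\label{eq:spread}
\max_z\|P_{\rm bad}(z,z)\|\le\sigma\ell^{-2}.
\end{equation}
Put $\Xi=\big((\Lambda\mathsf A-G)/(\Lambda-\lambda)\big)^{2k}$, so that $P_{\rm bad}\preceq\Xi$. By \eqref{eq:gap}, we can choose $k=O(\log\ell)$ with $0\preceq\hat\Xi\preceq\ell^{-3}\hat{\mathsf A}$.

The operators $\mathsf A/\sigma$ and $G^j/\sigma$, $1\le j\le2k$, are alternating products of at most $4k+1$ factors $P/q$ and $\Pi$. Substitute $P=\sum_SR_S\otimes H_S$ and apply Lemma~\ref{lm:expand} to get
\[
\Xi/\sigma=\alpha\otimes\Pi+\beta\otimes(I-\Pi)+\sum_i\gamma_i\otimes T^{a_i}X_iT^{b_i},\qquad\sum_i\|\gamma_i\|\le C^k .
\]
The coefficients are now deterministic operators on $E$, and the same identity holds with hats.

Multiply the hatted identity on both sides by $\hat\Pi$, or on both sides by $I-\hat\Pi$, and apply the positive map $\mathrm{id}\otimes\tau$. The terms containing a word vanish by freeness, because every polynomial in $\hat T$ is a combination of $I$ and $\hat T$. In case (ii) we obtain $0\preceq\alpha,\beta\preceq\ell^{-3}g/q\preceq\ell^{-3}I$. In case (iii) we obtain $0\preceq\alpha\preceq\ell^{-3}I$ and $\beta=0$. Lemma~\ref{lm:words} now gives
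\[
\|\Xi(z,z)\|\le\sigma(\ell^{-3}+C^k\sqrt\rho)\le\sigma\ell^{-2},
\]
which proves \eqref{eq:spread}.

\emph{Step 3: changing the sample.} Let $\Omega_1$ be an independent sample of density $\theta$. In case (ii), take $\theta=(p-q)/(1-q)$ and $\Omega=\Omega_0\cup\Omega_1$. In case (iii), take $\theta=1-p/q$ and $\Omega=\Omega_0\setminus\Omega_1$. In both cases $\Omega$ has the required distribution and $\theta\ge\eps\sigma/5$.

Condition on an $\Omega_0$ satisfying \eqref{eq:spread}. On $\ran P_{\rm bad}$, the sum $\sum_{z\in\Omega_1}P_{\rm bad}(I_E\otimes e_ze_z^\top)P_{\rm bad}$ has mean $\theta I$ and summands of norm at most $\sigma\ell^{-2}$. By Theorem~\ref{th:chernoff}, except with probability $CMe^{-\eps\ell^2/40}$,
\begin{equation}\label{eq:sprinkle}
\|v_{\Omega_1}\|^2\ge\frac\theta2\|v\|^2\qquad\text{for all }v\in\ran P_{\rm bad}.
\end{equation}

In case (ii), write $v\in W$ as $v'+v''$ with $v'=P_{\rm bad}v$. The definition of $P_{\rm bad}$ gives
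\[
\|v_\Omega\|^2\ge\|v_{\Omega_0}\|^2\ge\lambda q\|v''\|^2 .
\]
By \eqref{eq:sprinkle} and part (i),
\[
\sqrt{\theta/2}\,\|v'\|\le\|v'_\Omega\|\le\|v_\Omega\|+C\sqrt p\,\|v''\|\le C\|v_\Omega\| .
\]
Together these give $\|v_\Omega\|^2\ge cp\|v\|^2$.

In case (iii), let $v$ be supported on $\Omega$ and orthogonal to $W$. Then $v\in\ran\Pi$ and $Gv=0$, so $v\in\ran P_{\rm bad}$. Since $v$ vanishes on $\Omega_1$, \eqref{eq:sprinkle} forces $v=0$. Thus $W_\Omega=E\otimes\R^\Omega$.
\end{proof}

\end{document}
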